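# THE MEMORY AND BATCH SIZE NEEDED TO FIND A DESCENT DIRECTION FOR A QUANTILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods for black-box quantile optimization either draw growing batches or keep a running quantile estimate. We determine the trade-off between these two resources up to logarithmic factors. We assume a thrice differentiable c.d.f. with bounded derivatives, a bounded strongly convex quantile, and a density bounded below near the quantile. Take any time-homogeneous gradient estimator with $S$ memory states and $m$ observations per step, and let $N=Sm$. On some problem, its long-run mean fails to be a descent direction at a distance of order $N^{-2}$ from the optimum. On some problem, at a distance of order $1/(N\log N)$, its mean descent component is at most $N^{-2}$ times its mean length. For every $S$ and every $m\ge3$, we construct an estimator that exceeds this ratio at all distances beyond order $(\log N)/N$. We also show that a version of the QO-TSP algorithm with $n^{1/3}$ states, tuned to a horizon of $n$ iterations, has error $O(n^{-1/3})$. This rate is optimal and improves on the published $O(n^{-2/7})$.

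## 1 INTRODUCTION

Let $Y(\theta)$ be a simulation output with c.d.f. $F(\cdot;\theta)$ and density $f(\cdot;\theta)$, where $\theta$ ranges over $\Theta\subset\mathbb R^d$. For a fixed level $\varphi\in(0,1)$, we wish to find

$$\theta^*=\arg\min_{\theta\in\Theta}q(\theta),\qquad q(\theta)=\inf\{y:F(y;\theta)\ge\varphi\},\tag{1}$$

from observations of $Y$ alone.

For a smooth mean objective, two fresh observations give a gradient estimate with arbitrarily small bias (Spall 1992). Methods for (1) use more. The quasi-gradient method of Kibzun and Matveev (2012) takes differences of order statistics from ever larger batches. The QO-TSP algorithm of Song, Hu, and Fu (2023) takes three observations per iteration, but carries a quantile estimate from each iteration to the next. For strongly convex objectives, they bound its mean absolute error after $n$ iterations by essentially $O(n^{-2/7})$. Running quantile estimates also underlie Hu et al. (2022), Hu, Song, and Fu (2025), and Jiang, Heidergott, and Peng (2025).

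QO-TSP rests on the observation that any positive multiple of $-\nabla q$ can serve as the search direction. One may hope that this freedom makes the running estimate unnecessary, since a ratio can have the right direction in its numerator even when it has no unbiased estimator. We ask how much of that estimate can be discarded.

Under the assumptions of Section 3, the answer is governed by the product $N=Sm$ of the number of memory states and the batch size.

* **Lower bound.** No time-homogeneous estimator has a long-run mean that always points downhill beyond distance $1/(CN^2)$ from $\theta^*$. If the downhill component must be a polynomially small fraction of the estimator's length, this distance grows to order $1/(N\log N)$ (Theorem 1). For $d=1$ and estimators satisfying standard regularity conditions, the first obstruction traps the actual iterates (Theorem 2).
* **Attainability.** A distance of order $(\log N)/N$ is achievable for every $S$ and every $m\ge3$. QO-TSP with its quantile estimate on a grid achieves order $1/S$ (Theorem 3).
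* **Rate.** With $S=\lfloor n^{1/3}\rfloor$, the gridded algorithm has error $O(n^{-1/3})$, which no algorithm using independent observations can improve (Theorem 4).

The closest earlier work is that of Leighton and Rivest (1986), in the finite-memory tradition of Hellman and Cover (1970). They use the Markov chain tree theorem to bound the error of an $S$-state estimator of a Bernoulli parameter, and we borrow this device. Their estimate is a function of the state. Here the outputs are accumulated by a real-valued recursion, so noise can be averaged out and the obstruction must be a bias. To exhibit it, we need polynomial cancellation that is accurate in a relative sense. The two regimes of that cancellation resemble the moment-matching bounds of Vinayak et al. (2019) for binomial mixtures. The exponent $1/3$ is classical for mean objectives (Chen 1988; Polyak and Tsybakov 1990), and the lower bound in Theorem 4 is the classical argument.

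Section 2 defines the estimators and the gridded algorithm. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

## 2 GRADIENT ESTIMATORS WITH FINITE MEMORY

Differentiating $F(q(\theta);\theta)=\varphi$ gives

$$\nabla_\theta F(y;\theta)\big|_{y=q(\theta)}=-f(q(\theta);\theta)\,\nabla q(\theta).\tag{2}$$

Let $\Delta$ be uniform on $\{-1,1\}^d$ and let $c\in(0,1]$. QO-TSP estimates the left side of (2) by

$$H(y)=\frac{I\{Y(\theta+c\Delta)\le y\}-I\{Y(\theta-c\Delta)\le y\}}{2c}\,\Delta,\tag{3}$$

with its running quantile estimate in place of $y$. We allow far more general rules.

An **$(S,m)$-estimator** is a measurable rule with states $1,\dots,S$, one of which is initial. Given $\theta$, its state $z$, and fresh auxiliary randomness, it chooses up to $m$ points one after another and observes an independent output at each. It then returns an integrable vector $G\in\mathbb R^d$ and its next state. The rule may depend arbitrarily on $\theta$ and on the total budget. It is *time-homogeneous*, meaning that it does not see the iteration counter. It drives the recursion

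$$\theta_{k+1}=\Pi_\Theta[\theta_k+\alpha_kG_k],\tag{4}$$

where $\Pi_\Theta$ is Euclidean projection. With their tuning parameters frozen, an order-statistic method has $S=1$, and QO-TSP in finite precision has $m=3$.

At a fixed $\theta$, the states form a Markov chain. Let $\pi$ be the Cesàro limit of its distribution, and put

$$\mu=\sum_z\pi_zE[G\mid z],\qquad \nu=\sum_z\pi_zE[\|G\|\mid z].$$

The vector $\mu$ is the mean field on which a two-timescale ODE analysis of (4) is based. The number $\nu$ is the mean distance traveled per unit of step size.

Our upper bounds use the following version of QO-TSP, in which $B$ is a known bound on $|q|$. Its quantile recursion is a biased-coin up-and-down rule in the style of Derman (1957).

**Gridded QO-TSP**

*Step 0*: Choose $S\ge2$ equally spaced points in $[-2B,2B]$, with spacing $\gamma=4B/(S-1)$. Set $c=S^{-1/2}$. Choose a grid point $q_0$ and a point $\theta_0\in\Theta$.

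*Step 1*: For $k=0,1,\dots$, observe $Y(\theta_k)$ and $Y(\theta_k\pm c\Delta_k)$, and apply (4) with $G_k=H(q_k)$. If $Y(\theta_k)>q_k$, move $q_k$ up one grid point with probability $\varphi$. Otherwise, move it down one grid point with probability $1-\varphi$. A move that would leave the grid is canceled.

Away from the two endpoints, the mean increment of $q_k$ is $\gamma(\varphi-F(q_k;\theta_k))$, as in the original algorithm.

## 3 LIMITS OF FINITE-MEMORY ESTIMATORS

Let $\Theta$ be compact and convex, with the origin in its interior. Observations may be taken in $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)<2\sqrt d\}$. The class $\mathcal P$ consists of the problems that satisfy the following conditions.

***A1.*** *$F$ is three times continuously differentiable on $\mathbb R\times\Theta^+$, and its partial derivatives of orders one to three are bounded by $B$.*

***A2.*** *For $\theta\in\Theta$, we have $|q(\theta)|\le B$, and $f(y;\theta)\ge1/B$ whenever $|y-q(\theta)|\le1/B$.*

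***A3.*** *$\nabla^2q\succeq B^{-1}I$ on $\Theta$, and $\theta^*$ is an interior point.*

These are uniform counterparts of the smoothness, density, and convexity conditions of Song, Hu, and Fu (2023), together with a bound on the quantile. We fix $B\ge B_0$, where $B_0=B_0(d,\Theta,\varphi)\ge2$ is determined in Lemma 1. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d,\Theta,\varphi,B$. The value of $C$ may change from line to line.

An estimator has **resolution $\epsilon$ at level $\eta\in[0,1]$** if

$$-\mu^T\nabla q(\theta)>\eta\,\nu\,\|\nabla q(\theta)\|\tag{5}$$

for every problem in $\mathcal P$ and every $\theta\in\Theta$ with $\|\theta-\theta^*\|\ge\epsilon$.

Rescaling $G$ does not affect (5). Level $0$ asks only for a descent direction. Level $\eta$ asks that more than a fraction $\eta$ of the distance traveled be net progress. A run of $n$ bounded steps travels a distance $O(n)$, so the levels of interest are polynomially small in $n$.

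### 3.1 Lower Bound on the Resolution

**Theorem 1** If an $(S,m)$-estimator has resolution $\epsilon$ at level $\eta\in[0,1]$ on $\mathcal P$, then, with $N=Sm$ and $\log(e/0)=\infty$,

$$\epsilon\ge\frac{1}{C\,N\min\{N,\log(e/\eta)\}}.$$

The proof has three parts. We build problems whose descent directions alternate, replace the memory by a larger batch, and show that such a batch cannot follow the alternation.

Let $P_0$ and $p_0$ be the standard normal c.d.f. and density, and put $\psi=(2P_0-1)/10$. For $t\in[-1,1]$, define the input density

$$p_t=p_0\,(1+t\psi).$$

Its c.d.f. is $P_t=P_0-tP_0(1-P_0)/10$. Its $\varphi$-quantile $x(t)$ has a continuous positive derivative, so $x'\ge c_\varphi>0$ on $[-1,1]$.

**Lemma 1** Let $\lambda\ge1$. Let $t_j\in[-1,1]$ be points at mutual distances at least $1/\lambda$, and let $\sigma_j\in\{-1,1\}$. There are a single map $T$ and a number $b\ge\lambda^{-2}/C$ such that each problem $Y(\theta)=T(X;\theta)$ with $X\sim p_{t_j}$ belongs to $\mathcal P$ and satisfies

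$$\theta^*=(\sigma_jb,0,\dots,0),\qquad -\nabla q(0)/\|\nabla q(0)\|=(\sigma_j,0,\dots,0).$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $(-c_\varphi/2,c_\varphi/2)$. Put $s(x)=\sum_j\sigma_j\chi(\lambda(x-x(t_j)))$. The summands have disjoint supports. Hence $s(x(t_j))=\sigma_j$ and $|s^{(r)}|=O(\lambda^r)$ for $r\le3$. Writing $\theta^{(1)}$ for the first coordinate, define

$$T(x;\theta)=x+\tfrac12\|\theta\|^2-a\lambda^{-3}s(x)\sin(\lambda\theta^{(1)}).\tag{6}$$

Choose $a\in(0,1/2]$, depending only on $\Theta$ and $\varphi$, so that $|\partial_xT-1|\le1/2$ and the closed ball of radius $a$ about the origin is interior to $\Theta$.

The derivatives of $T$ of orders one to three are bounded on $\mathbb R\times\Theta^+$, uniformly in $\lambda$. By implicit differentiation, the same holds for the inverse $T^{-1}(y;\theta)$ in the first argument. It therefore holds for $F=P_{t_j}\circ T^{-1}$, which gives A1. Since $T$ increases in $x$,

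$$q(\theta)=x(t_j)+\tfrac12\|\theta\|^2-\sigma_ja\lambda^{-3}\sin(\lambda\theta^{(1)}).$$

For $|y-q(\theta)|\le1$, we have $f(y;\theta)\ge\frac23\min_{|x-x(t_j)|\le2}p_{t_j}(x)$, which gives A2. The Hessian of $q$ is at least $I/2$. Its minimizer is $(\sigma_jb,0,\dots,0)$, where $b=a\lambda^{-2}\cos(\lambda b)$ lies in $[a\lambda^{-2}/2,\,a\lambda^{-2}]$. This gives A3. All these bounds depend only on $d,\Theta,\varphi$, and they determine $B_0$. The formula for $\nabla q(0)$ follows by differentiation. ∎

We next use the Markov chain tree theorem (Leighton and Rivest 1986; Anantharam and Tsoucas 1989). Let $Q$ be a finite stochastic matrix with a unique stationary distribution $\pi$. Put $W_z=\sum\prod_{v\ne z}Q(v,\tau(v))$, summed over the assignments $\tau$ of a successor to every $v\ne z$ under which every state leads to $z$. The theorem states that $W=\sum_zW_z>0$ and $\pi_z=W_z/W$.

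The unknown positive factor $W$ plays the same role below as the density in (2): it does not change the direction.

**Lemma 2** Fix $T$, $\theta$, and an $(S,m)$-estimator whose chain has a unique stationary distribution when $X\sim p_{t_j}$, for each $j$. Let $X_1,\dots,X_N$ be i.i.d. with density $p_0$, and put $L(t)=\prod_{i=1}^N(1+t\psi(X_i))$. There are integrable random variables $\Gamma$ and $\bar\Gamma\ge|\Gamma|$, not depending on $j$, and numbers $W(t_j)>0$ such that

$$W(t_j)\,\mu^{(1)}(t_j)=E[\Gamma L(t_j)],\qquad W(t_j)\,\nu(t_j)=E[\bar\Gamma L(t_j)].$$

*Proof.* One step of the estimator is a function of its state, its auxiliary randomness, and $m$ inputs. Run one step from each of the $S$ states, independently, using $N$ inputs in all. Let $G_z$ and $z^+$ be the output and successor obtained from state $z$.

Let $\mathcal R$ be the set of states $z$ such that the edges $v\to v^+$, $v\ne z$, lead every state to $z$. The event $\{z\in\mathcal R\}$ has probability $W_z$ and is independent of $G_z$. Put

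$$\Gamma=\sum_{z\in\mathcal R}G_z^{(1)},\qquad\bar\Gamma=\sum_{z\in\mathcal R}\|G_z\|.$$

When the inputs have density $p_{t_j}$, the tree theorem shows that these have means $W\mu^{(1)}$ and $W\nu$. Finally, $L(t_j)$ is the likelihood ratio of the inputs relative to $p_0$, and it is bounded above and away from zero. ∎

The factor $W$ can be exponentially small in $N$, so an additive approximation would not suffice. The next lemma gives a relative bound that holds for every realization of the inputs.

**Lemma 3** For every $N\ge1$ and $\eta\in[0,1]$, there is a $\lambda\ge1$ with $\lambda^2\le CN\min\{N,\log(e/\eta)\}$ and the following property. There are points $t_j\in[-1,1]$ at mutual distances at least $1/\lambda$, and weights $w_j>0$, such that

$$\Big|\sum_j(-1)^jw_jL(t_j)\Big|\le\eta\sum_jw_jL(t_j)\tag{7}$$

for every polynomial $L(t)=\prod_{i=1}^N(1+t\psi_i)$ with all $|\psi_i|\le1/10$.

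*Proof.* Put $\ell=\log(e/\eta)\ge1$. Choose an absolute constant $N_0$ such that $8N(11/12)^N\le\frac12e^{-N/20}$ for all $N\ge N_0$.

Suppose first that $N<N_0$ or $\ell>N/20$. Take $\lambda=N+1$, $t_j=j/\lambda$, and $w_j=\binom{N+1}{j}$ for $0\le j\le N+1$. The left side of (7) is an $(N+1)$th difference of a polynomial of degree at most $N$, so it vanishes.

Otherwise, take $\lambda=\lceil5\sqrt{N\ell}\,\rceil\le2N$ and $\omega_j=j\pi/\lambda$. For $|j|\le\lambda/3$, put

$$t_j=\sin\omega_j,\qquad w_j=(1+\tfrac12\cos\omega_j)^N.$$

Consecutive points are at least $\pi/(2\lambda)$ apart. The trigonometric polynomial

$$\Phi(\omega)=(1+\tfrac12\cos\omega)^NL(\sin\omega)$$

is a product of $2N$ factors of the form $1+r\cos(\omega-\omega')$ with $|r|\le1/2$.

Let such a factor have value $A$ at a real $\omega$, so that $A\ge|r|$. At $\omega+iy$, its real and imaginary parts are at most $A\cosh y$ and $A|\sinh y|$ in absolute value. Its modulus is thus at most $A\sqrt{\cosh2y}\le Ae^{y^2}$. Hence $|\Phi(\omega+iy)|\le\Phi(\omega)e^{2Ny^2}$. Shifting the contour by $|l|/(4N)$ bounds the Fourier coefficients:

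$$|\hat\Phi(l)|\le\hat\Phi(0)\,e^{-l^2/(8N)}.$$

Sums over the full grid $-\lambda<j\le\lambda$ satisfy

$$\sum_j(-1)^j\Phi(\omega_j)=2\lambda\sum_{l\text{ odd}}\hat\Phi(l\lambda),\qquad\sum_j\Phi(\omega_j)=2\lambda\sum_{l\text{ even}}\hat\Phi(l\lambda).$$

Put $\zeta=e^{-\lambda^2/(8N)}\le\eta e^{-3}$. Since $|\hat\Phi(l\lambda)|\le\hat\Phi(0)\zeta^{l^2}$, the first sum is at most $3\zeta$ times the second in absolute value.

It remains to discard the indices with $|j|>\lambda/3$. For these,

$$\Phi(\omega_j)\le(5/4)^N(11/10)^N=(11/12)^N\Phi(0).$$

Their total is therefore at most $\rho=2\lambda(11/12)^N$ times the total over the retained indices, which include $j=0$. So (7) holds with the factor $3\zeta(1+\rho)+\rho\le3\zeta+2\rho$. This is at most $\eta$, because $3\zeta\le\eta/2$ and $2\rho\le\frac12e^{-N/20}\le\eta/2$. ∎

*Proof of Theorem 1.* Take $\lambda,t_j,w_j$ from Lemma 3 and the problems of Lemma 1 with $\sigma_j=(-1)^j$. Run the estimator at $\theta=0$. If its stationary distribution is unique on each of these problems, Lemmas 2 and 3 give

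$$\sum_j\sigma_jw_jW(t_j)\mu^{(1)}(t_j)=E\Big[\Gamma\sum_j\sigma_jw_jL(t_j)\Big]\le\eta\sum_jw_jW(t_j)\nu(t_j).$$

Consequently,

$$\sigma_j\mu^{(1)}(t_j)\le\eta\,\nu(t_j)\quad\text{for some }j.\tag{8}$$

For a general estimator, overwrite the next state by the initial state $z_0$ with probability $\delta>0$. The modified chain has the unique stationary distribution $\delta\sum_k(1-\delta)^kQ^k(z_0,\cdot)$, which tends to $\pi$ as $\delta\to0$. There are finitely many indices $j$, so (8) passes to the limit along a subsequence.

On problem $j$, (8) says that (5) fails at $\theta=0$, which is at distance $b$ from $\theta^*$. Hence $\epsilon>b\ge\lambda^{-2}/C$. ∎

The proof uses only that each step is a function of $m$ inputs. On the simulators (6), the bound therefore also holds with common random numbers or pathwise derivatives, if $m$ counts input draws. It holds even when the estimator knows $T$.

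### 3.2 Failure of Convergence

In one dimension, the iterates cannot go around a region where the mean field is wrong. The conditions below are the usual ones for stochastic approximation with Markov noise. The estimator in Gridded QO-TSP satisfies them.

**Theorem 2** Let $d=1$, and consider an $(S,m)$-estimator with bounded output. Suppose that, on each problem in $\mathcal P$, its chain has a unique stationary distribution at every $\theta\in\Theta$, and its transition probabilities and means $E[G\mid z]$ are Lipschitz in $\theta$. Then there are a problem in $\mathcal P$, a starting point, and an $\bar\alpha>0$ with the following property. For all nonincreasing positive step sizes with $\sum_k\alpha_k^2\le\bar\alpha$, recursion (4) satisfies

$$P\Big(|\theta_k-\theta^*|\ge\frac1{C(Sm)^2}\ \text{ for all }k\Big)\ge\frac12.$$

*Proof.* Use the problems from the proof of Theorem 1 with $\eta=0$. On each of them, let $\bar G_\theta(z)=E[G\mid z]$ and consider the Poisson equation

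$$(I-Q_\theta)v_\theta+\mu(\theta)\mathbf 1=\bar G_\theta,\qquad v_\theta(1)=0.$$

Uniqueness of the stationary distribution makes this linear system in $(v_\theta,\mu(\theta))$ nonsingular. Its solution is therefore bounded and Lipschitz on the compact set $\Theta$.

The derivation of (8) applies at every $\theta$. Thus the finitely many closed sets $\{\theta:\sigma_j\mu(t_j;\theta)\le0\}$ cover $[-b/2,b/2]$, and one of them contains a subinterval $[u,u+3\delta]$ with $\delta>0$. Fix that problem. By symmetry, assume $\sigma_j=1$, so that $\theta^*=b$. Start at $\theta_0=u$.

Write

$$G_k-\mu(\theta_k)=M_k+v_{\theta_k}(z_k)-v_{\theta_k}(z_{k+1}),$$

where $M_k=G_k+v_{\theta_k}(z_{k+1})-\bar G_{\theta_k}(z_k)-Q_{\theta_k}v_{\theta_k}(z_k)$ is a bounded martingale difference. By summation by parts, the $v$ terms contribute $O(\alpha_0+\sum_k\alpha_k^2)$ to every partial sum of $\sum_k\alpha_k(G_k-\mu(\theta_k))$. The constant here may depend on the estimator.

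By Kolmogorov's martingale inequality, we can choose $\bar\alpha$ so that, with probability at least $1/2$, all these partial sums are below $\delta/2$ in absolute value. We also choose it so that $\alpha_k|G_k|<\delta$ always.

On this event, suppose that $K$ is the first time at which $\theta_K>u+2\delta$. Let $k'$ be the last earlier time at which $\theta_{k'}\le u$. Then $\theta_{k'+1}<u+\delta$. From time $k'+1$ to time $K-1$, the projection is inactive and $\mu(\theta_k)\le0$. Hence $\theta_K-\theta_{k'+1}<\delta$, a contradiction. So $\theta_k\le b/2$ for all $k$. ∎

## 4 MATCHING CONSTRUCTIONS

Fix $\theta\in\Theta$, and write $q=q(\theta)$ and $\tilde\theta=\theta-\theta^*$. Put

$$u(y)=F(y;\theta)-\varphi,\qquad g(y)=\nabla_\theta F(y;\theta),\qquad\beta(\theta)=g'(q)/u'(q).$$

By A1 and A2, $q(\cdot)$ and $\beta(\cdot)$ are bounded and Lipschitz on $\Theta$. The remainder $R(y)=g(y)-g(q)-\beta u(y)$ satisfies $R(q)=R'(q)=0$ and $\|R''\|\le C$. A third-order expansion of (3) in $\theta$, combined with (2), gives

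$$E[H(y)]=-f(q;\theta)\nabla q(\theta)+\beta(\theta)u(y)+R(y)+O(c^2).\tag{9}$$

By A3, $\tilde\theta^T\nabla q(\theta)\ge\|\tilde\theta\|^2/B$, and hence $\|\nabla q(\theta)\|\ge\|\tilde\theta\|/B$.

For a grid point $y$ of Gridded QO-TSP, let $-\gamma\bar u$ be its mean increment, and put $e=y-q$. Then $|e|\le3B$, and $\bar u=u(y)$ except at the endpoints. At the endpoints $|e|\ge B$, and canceling a move only strengthens the inward drift. With $\kappa=1/(3B^3)$, A2 and (9) therefore give

$$\bar u\,e\ge\kappa e^2,\qquad E[H(y)]=-f(q;\theta)\nabla q(\theta)+\beta(\theta)\bar u+O(e^2+S^{-1}).\tag{10}$$

### 4.1 Attainable Resolution

**Theorem 3** The following hold on $\mathcal P$.

(a) The $(S,3)$-estimator in Gridded QO-TSP has resolution $C/S$ at level $S^{-3/2}$.

(b) For every $S\ge1$ and $m\ge3$, some $(S,m)$-estimator has resolution $C(\log N)/N$ at level $N^{-2}$, where $N=Sm$.

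At level $N^{-2}$, the best resolution thus lies between $1/(CN\log N)$ and $C(\log N)/N$. Up to logarithmic factors, one more bit of memory is worth a doubling of the batch. For part (b), the batch locates the quantile coarsely, and the memory stores only its position modulo the coarse accuracy.

*Proof of (a).* In stationarity, the expected increments of $e$ and $e^2$ vanish. This gives $E\bar u=0$ and $2\gamma E[\bar ue]\le\gamma^2$, so $Ee^2\le C/S$. By (10), $\mu=-f(q;\theta)\nabla q+O(1/S)$. Also $\nu\le C\sqrt S$. Therefore

$$-\mu^T\nabla q/\|\nabla q\|\ge\|\tilde\theta\|/B^2-C/S.$$

The right side exceeds $S^{-3/2}\nu$ once $\|\tilde\theta\|$ is a large enough multiple of $1/S$.

*Proof of (b).* We may assume that $N$ is large, since (5) is vacuous when $\epsilon$ exceeds the diameter of $\Theta$. Put $M=\lfloor(m-3)/2\rfloor$ and, if $M\ge1$, put $D=30B\sqrt{(\log N)/M}$. If $M=0$ or $D>1/B$, then $m\le C\log N$ and part (a) suffices. Otherwise $M\ge m/6$, and we proceed in two stages.

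*Stage 1: a threshold.* Redefine $\gamma=D/S$, and note that $\gamma\ge1/N$. State $z$ represents the lattice $\Lambda_z=\gamma(z+S\mathbb Z)$, which has spacing $D$. One step consists of the following operations.

1. Compute the sample $\varphi$-quantile $\hat q$ of $M$ outputs at $\theta$, clipped to $[-B,B]$. Let $y$ be the point of $\Lambda_z$ nearest $\hat q$. If $|y-\hat q|>D/5$, replace $y$ by the point of $\gamma\mathbb Z$ nearest $\hat q$.
2. From $M$ further outputs, compute the empirical version $\hat u$ of $u(y)$. Let $U$ be $\hat u/(2BD)$ clipped to $[-1,1]$. Set $y'=y-\gamma\operatorname{sign}(U)$ with probability $|U|$, and $y'=y$ otherwise. The next state is the one whose lattice contains $y'$.

We claim that, in stationarity,

$$E(y-q)^2\le C(\log N)/N.\tag{11}$$

By A2 and Hoeffding's inequality, the event $\mathcal E=\{|\hat q-q|\le D/20\}$ fails with probability at most $2N^{-3}$. We always have $|y-q|\le C$, and $|y-q|\le D$ on $\mathcal E$. This proves (11) when $S<20$.

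Let $S\ge20$, and put $r_z=\operatorname{dist}(q,\Lambda_z)\le D/2$. On $\mathcal E$,

$$|y-q|\le\min\{r_z,D/4\}.$$

Indeed, if $y$ was not replaced, it lies within $D/4$ of $q$ and is the point of $\Lambda_z$ nearest $q$. If it was replaced, then $r_z\ge3D/20$, whereas $|y-q|\le D/20+D/40$.

Given such a $y$, we have $|u(y)|\le BD/4$. By Hoeffding's inequality, $U$ is clipped with probability at most $2N^{-3}$. Hence $|E[U\mid y]-u(y)/(2BD)|\le N^{-3}/(BD)$. Using A2,

$$E[(y'-q)^2\mid y]\le(y-q)^2-2\gamma(y-q)E[U\mid y]+\gamma^2\le\Big(1-\frac1{B^2S}\Big)(y-q)^2+2\gamma^2.$$

The next state $z'$ satisfies $r_{z'}\le|y'-q|$. The failure of $\mathcal E$ contributes at most $D^2N^{-3}/2\le\gamma^2$ to the mean of $r_{z'}^2$. Thus

$$E[r_{z'}^2\mid z]\le\Big(1-\frac1{B^2S}\Big)r_z^2+3\gamma^2.$$

In stationarity, $Er_z^2\le3B^2D^2/S$, and (11) follows.

*Stage 2: a direction.* Put $c^2=(\log N)/N$ and $y_\pm=y\pm c$. Use three more observations to compute $H(y_\pm)$ and $J_\pm=I\{Y(\theta)\le y_\pm\}-\varphi$, and return

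$$G=\frac{H(y_-)J_+-H(y_+)J_-}{2c}.$$

Given $y$, the pair $J_\pm$ is independent of the pair $H(y_\pm)$. Substitute (9) into $E[G\mid y]$. The terms containing $\beta$ cancel. With $e=y-q$, the $O(c^2)$ terms contribute $O(c|e|+c^2)$. The numerator of the remainder terms is

$$R(y_-)\big(u(y_+)-u(y_-)\big)-\big(R(y_+)-R(y_-)\big)u(y_-)=O\big(c(|e|+c)^2\big).$$

Consequently,

$$E[G\mid y]=-\frac{u(y_+)-u(y_-)}{2c}\,f(q;\theta)\nabla q+O(e^2+c^2).$$

The difference quotient is nonnegative, and it is at least $1/B$ when $|e|+c\le1/B$. By (11), this event has probability at least $1/2$ for large $N$. Therefore

$$-\mu^T\nabla q/\|\nabla q\|\ge\|\tilde\theta\|/(2B^3)-Cc^2.$$

Finally, $\|G\|\le C/c^2$ gives $N^{-2}\nu\le Cc^2$. So (5) holds once $\|\tilde\theta\|$ is a large enough multiple of $c^2$. ∎

### 4.2 Rate of Convergence

The next result shows that the resolution in Theorem 3(a) is reached by the actual iterates, in an optimal number of steps. The running quantile estimate fluctuates by about $S^{-1/2}$, but the first-order effect of this fluctuation on $\theta_k$ telescopes. We capture this with a corrector of the kind used in two-timescale theory (Konda and Tsitsiklis 2004).

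**Theorem 4** (a) Run Gridded QO-TSP with $\alpha_k=2B^2/(k+S^2)$. For every problem in $\mathcal P$, every starting point, and every $n\ge S^3$,

$$E\|\theta_n-\theta^*\|^2\le C/S^2.$$

In particular, for $n\ge8$, the choice $S=\lfloor n^{1/3}\rfloor$ gives $E\|\theta_n-\theta^*\|\le Cn^{-1/3}$.

(b) Every algorithm that returns $\hat\theta$ after $n$ adaptively placed independent observations has $\sup_{\mathcal P}E\|\hat\theta-\theta^*\|\ge n^{-1/3}/C$.

*Proof of (a).* Let $\mathcal F_k$ be the history before iteration $k$. Put $e_k=q_k-q(\theta_k)$ and $\xi_k=e_{k+1}-e_k$. We have $\gamma\asymp1/S$ and $\|\theta_{k+1}-\theta_k\|\le C\alpha_kS^{1/2}\le CS^{-3/2}$. Hence

$$|\xi_k|\le C/S,\qquad E[\xi_k\mid\mathcal F_k]=-\gamma\bar u_k+O(\alpha_kS^{1/2}).\tag{12}$$

Expanding the fourth power, and using (10) and Young's inequality,

$$E[e_{k+1}^4\mid\mathcal F_k]\le(1-4\kappa\gamma)e_k^4+C\big(S^{-3/2}|e_k|^3+S^{-2}e_k^2+S^{-4}\big)\le(1-\kappa\gamma)e_k^4+CS^{-3}.$$

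It follows that

$$Ee_k^4\le CS^{-2}\qquad(k\ge S^2).\tag{13}$$

From now on, let $k\ge S^2$. Put $h(\theta)=\tilde\theta^T\beta(\theta)$. This function is Lipschitz and satisfies $|h(\theta)|\le C\|\tilde\theta\|$. Since projection is nonexpansive, (10) gives

$$E\|\tilde\theta_{k+1}\|^2\le\Big(1-\frac{2\alpha_k}{B^2}\Big)E\|\tilde\theta_k\|^2+2\alpha_kE[h(\theta_k)\bar u_k]+C\alpha_kE\big[\|\tilde\theta_k\|(e_k^2+S^{-1})\big]+C\alpha_k^2S.\tag{14}$$

Define the corrector $V_k=\alpha_kh(\theta_k)e_k/\gamma$, which satisfies $|V_k|\le C\alpha_kS$. Its increment is

$$V_{k+1}-V_k=\frac{\alpha_k}{\gamma}h(\theta_k)\xi_k+\frac{\alpha_{k+1}h(\theta_{k+1})-\alpha_kh(\theta_k)}{\gamma}\,e_{k+1}.$$

The numerator of the second fraction is $O(\alpha_k^2S^{1/2})$, and $E|e_{k+1}|\le CS^{-1/2}$ by (13). Together with (12), this yields

$$E[V_{k+1}-V_k]\le-\alpha_kE[h(\theta_k)\bar u_k]+C\alpha_k^2S^{3/2}E\|\tilde\theta_k\|+C\alpha_k^2S.\tag{15}$$

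Let $Z_k=E\|\tilde\theta_k\|^2+2EV_k$, and add twice (15) to (14). The terms in $h\bar u$ cancel. By Young's inequality, the terms linear in $\|\tilde\theta_k\|$ are at most

$$\frac{\alpha_k}{B^2}E\|\tilde\theta_k\|^2+C\alpha_k\big(Ee_k^4+S^{-2}+\alpha_k^2S^3\big).$$

Using (13), $\alpha_kS^2\le C$, and the bound on $|V_k|$, we obtain

$$Z_{k+1}\le\Big(1-\frac2i\Big)Z_k+\frac{C}{iS^2}+\frac{CS}{i^2},\qquad i=k+S^2.$$

Multiply by $i(i-1)$ and sum from $k=S^2$ to $n-1$. Since $Z_{S^2}\le C$,

$$Z_n\le C\big(S^4/n^2+S^{-2}+S/n\big).$$

For $n\ge S^3$, both this bound and $|EV_n|$ are $O(S^{-2})$.

*Proof of (b).* In (6), take $X\sim p_0$, $\lambda=n^{1/6}$, and $s\equiv1$ or $s\equiv-1$. The proof of Lemma 1 shows that both problems lie in $\mathcal P$. Their minimizers are $2b$ apart, where $b\ge an^{-1/3}/2$.

At any point, the two outputs are normal with unit variance, and their means differ by at most $2a\lambda^{-3}$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $2a^2n\lambda^{-6}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two risks therefore sum to at least $b$. ∎

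## 5 CONCLUSIONS

On the class defined by A1–A3, the exponent $2/7$ obtained for QO-TSP can be raised to $1/3$ by a gridded, horizon-tuned version of the algorithm, and no further with independent observations. The quantile recursion of that version is also nearly as small as it can be. It stores $\frac13\log_2n+O(1)$ bits. By Theorem 1, every time-homogeneous estimator with bounded batches needs $\frac13\log_2n-\log_2\log n-O(1)$ bits to have resolution $O(n^{-1/3})$ at a level polynomially small in $n$. Without memory, it needs batches of order at least $n^{1/3}/\log n$.

Theorem 1 concerns the mean field. It is not a finite-time error bound for every algorithm with bounded storage, and it does not cover rules that use the iteration counter as a clock. We have converted it into a statement about the iterates only for $d=1$. The logarithmic factors between Theorems 1 and 3 remain undetermined, as does the exact order of the best resolution at level zero.
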